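\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,dsfont}
\usepackage{enumerate}
\usepackage{titlesec}
\usepackage{hyperref}

\titleformat*{\section}{\large\bfseries}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\renewcommand{\d}{{\rm d}}
\newcommand{\dm}{{\rm d}^{\times}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OK}{\mathcal{O}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\vol}{vol}

\title{Strong consistency of the\\ randomized Frolov method}
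\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how much regularity the randomized Frolov method needs in order to obey the strong law of large numbers. No integrability condition is enough: there is an open set of arbitrarily small volume that almost surely contains all nodes of infinitely many of the rules. On the other hand, the strong law holds whenever $\int |\hat f(\xi)|^2\sqrt{\log(2+|\xi|)}\,\d\xi<\infty$. The weight $\sqrt{\log}$ is optimal, even for indicator functions. This is shown for independently randomized rules in every dimension, and for rules with a common randomization in dimension at least two. The main tool is an incidence bound of Szemer\'edi-Trotter type, obtained by averaging over prime ideals.
\end{abstract}

\textbf{Classification:} 65C05; 65D30; 60F15.

\section{Introduction}

Let $f\colon[0,1]^d\to\R$ be integrable and extend it by zero to $\R^d$. Suppose that
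\[
I(f)=\int_{\R^d}f(x)\,\d x
\]
is estimated by random variables $S_1f,S_2f,\dots$ of growing cost. The estimates satisfy the strong law of large numbers (SLLN) if
\begin{equation}\label{eq:SLLN}
\P\Big[\lim_{n\to\infty}S_nf=I(f)\Big]=1 .
\end{equation}
By the Borel-Cantelli lemma this follows from complete convergence, that is, from
\begin{equation}\label{eq:complete}
\sum_{n=1}^\infty\P\big[\,|S_nf-I(f)|>\eps\,\big]<\infty\qquad\text{for all }\eps>0 .
\end{equation}
For plain Monte Carlo the situation is classical. If one sample is extended, then \eqref{eq:SLLN} holds for all $f\in L^1$. If a new sample is drawn for every $n$, then it holds exactly for $f\in L^2$, by the theorems of Hsu and Robbins \cite{HR47} and Erd\H{o}s \cite{E49}. We ask the same question for the randomized Frolov method of Krieg and Novak \cite{KN17}. This method attains the optimal order of the mean squared error in isotropic and mixed Sobolev spaces simultaneously \cite{U17}.

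To define it, let $K$ be a totally real number field of degree $d$, regarded as a subset of $\R^d$ through its $d$ embeddings. Products and inverses of vectors are taken coordinatewise, and $\Nm(x)=|x_1\cdots x_d|$. The ring of integers $\OK$ of $K$ is a lattice in $\R^d$, and we fix a subgroup $\Lambda\subset\OK$ of finite index. Up to scaling this covers Frolov's construction \cite{F76} from the roots of an irreducible polynomial. For a lattice $\Gamma\subset\R^d$ put
\[
Q_\Gamma f(x)=\det\Gamma\sum_{\gamma\in\Gamma}f(x+\gamma).
\]
Let $u_n$ and $v_n$ be independent and uniformly distributed in $[1/2,3/2]^d$ and in a fundamental parallelepiped of $\Lambda$, respectively. The $n$-th randomized Frolov rule is
\begin{equation}\label{eq:def}
S_nf=Q_{z_n\Lambda}f(z_nv_n),\qquad z_n=(n\det\Lambda)^{-1/d}\,u_n^{-1}.
\end{equation}
Its nodes are the points $z_n(\lambda+v_n)$ with $\lambda\in\Lambda$, and on average $n$ of them lie in the cube. There are two natural ways to run the method. We call it \emph{restarted} if the pairs $(u_n,v_n)$ are independent. We speak of a \emph{common randomization} if they all equal one pair $(u,v)$.

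Our results concern the condition
\begin{equation}\label{eq:weight}
\int_{\R^d}|\hat f(\xi)|^2\,w(|\xi|)\,\d\xi<\infty,\qquad \hat f(\xi)=\int_{\R^d}f(x)e^{-2\pi i\langle\xi,x\rangle}\,\d x .
\end{equation}
Theorem~\ref{thm:convergence} shows that \eqref{eq:weight} with $w(r)=\sqrt{\log(2+r)}$ implies \eqref{eq:complete}. The SLLN then holds whatever the joint distribution of the rules is. Theorem~\ref{thm:divergence} shows that, for both ways of running the method and for every $d$, the SLLN fails for the indicator function of an open set. This function can be made to satisfy \eqref{eq:weight} for any prescribed $w(r)=o(\sqrt{\log r})$, except possibly for a common randomization with $d=1$. Apart from that case, $\sqrt{\log}$ is therefore the exact threshold, and it does not depend on the dimension.

Let us compare this with earlier work. Hofstadler and Rudolf \cite{HR23} proved that $S_nf$ converges to $I(f)$ in mean and in probability for all $f\in L^1$. For $f\in L^p$ with $p>1$ they obtained almost sure convergence after modifying the method, either by a median of independent copies or by passing to a sparse sequence of sample sizes. Their results leave open whether a modification is needed. For scrambled $(t,d)$-sequences it is not, as Owen and Rudolf \cite{OR21} showed. Theorem~\ref{thm:divergence} says that for the Frolov method it is needed even for bounded $f$, and Corollary~\ref{cor:subsequence} identifies the sequences of sample sizes that work for the restarted method.

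For the unmodified method, the best condition of the form \eqref{eq:weight} that we know of comes from Ullrich's estimate \cite{U17}
\[
\Var[S_nf]\le\frac Cn\int_{\Nm(\xi)\ge cn}|\hat f(\xi)|^2\,\d\xi .
\]
Summing over $n$ gives \eqref{eq:complete} for $w(r)=\log(2+r)$. To reach the square root one has to improve on Chebyshev's inequality, and Proposition~\ref{prop:incidence} does this. Its bound has the form of the main term in the theorem of Szemer\'edi and Trotter \cite{ST83} and in its version for well spaced tubes \cite{GSW19}, although neither result is used. The proof builds on the idea, due to Bakhvalov \cite{B62} and developed in \cite{KKNU19}, that a random prime rarely divides a given frequency.

The model for Theorem~\ref{thm:divergence} is Rudin's example \cite{R64} of an indicator function whose shifted Riemann sums diverge. Those sums have no variance bound of order $1/n$ on $L^2$, whereas the random dilation in \eqref{eq:def} provides one. Our construction starts from the familiar fact that a lattice rule cannot resolve frequencies close to its dual lattice. See also \cite{KR19} for a discussion of the failure probability of Frolov rules in a worst case setting.

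The paper is organized as follows. In Section~\ref{sec:convergence} we prove the incidence bound and deduce the SLLN from it. Section~\ref{sec:divergence} contains the counterexamples and their consequences. The classical theorems that we use are stated in the appendix. Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $K$ and $\Lambda$.

\section{Almost sure convergence via an incidence bound}\label{sec:convergence}

This section is devoted to the following result.

\begin{thm}\label{thm:convergence}
Let $f\in L^2[0,1]^d$ satisfy
\[
\int_{\R^d}|\hat f(\xi)|^2\sqrt{\log(2+|\xi|)}\,\d\xi<\infty .
\]
Then \eqref{eq:complete} holds. In particular, $S_nf\to I(f)$ almost surely, for any joint distribution of the pairs $(u_n,v_n)$.
\end{thm}

We begin with some preparations, in which $S_n$ is applied to functions on $\R^d$ of arbitrary support. We write $\R^d_+=(0,\infty)^d$, and $\dm y=\d y/\Nm(y)$ for the Haar measure of this multiplicative group. The dual of a lattice $\Gamma$ is $\Gamma^*$, and $\langle F\rangle$ denotes the mean value of a periodic function $F$. For integrable $g$ the Fourier coefficients of $Q_\Gamma g$ are $\hat g(\xi)$, $\xi\in\Gamma^*$.

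If a lattice is contained in $K$, then so is its dual, since the inner product on $K$ is the trace form. Moreover, an integer multiple of such a lattice lies in $\OK$, so $\Nm$ is bounded away from zero on its non-zero points.

For $g\ge0$ we introduce the sum over pairs of distinct nodes,
\[
P_\Gamma g(x)=(\det\Gamma)^2\sum_{\gamma\ne\gamma'\in\Gamma}g(x+\gamma)\,g(x+\gamma').
\]
If $W$ is a finite sum of non-negative terms $a_i$ with maximum $m$, then $(W-m)^2\le W^2-mW\le\sum_{i\ne j}a_ia_j$. Hence
\begin{equation}\label{eq:pairs}
Q_\Gamma g(x)\le\det\Gamma\,\sup_{\gamma\in\Gamma}g(x+\gamma)+\sqrt{P_\Gamma g(x)} .
\end{equation}
The first part of the next lemma is the counting argument of \cite{U17}.

\begin{lem}\label{lem:averaging}
Let $\Lambda'\subset K$ be a lattice and let $\mathcal K\subset\R_+^d$ be compact. For $s>0$ put $\Gamma_y=s^{1/d}y\Lambda'$. Then, for all measurable $H,g\ge0$,
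\[
\int_{\mathcal K}\sum_{\gamma\in\Gamma_y\setminus\{0\}}H(\gamma)\,\dm y\le\frac Cs\,I(H)
\qquad\text{and}\qquad
\int_{\mathcal K}\langle P_{\Gamma_y}g\rangle\,\dm y\le C\,I(g)^2,
\]
where $C$ depends only on $\Lambda'$ and $\mathcal K$.
\end{lem}

\begin{proof}
Let $c>0$ be a lower bound for $\Nm$ on $\Lambda'\setminus\{0\}$. An axis-parallel box of volume less than $c$ contains at most one point of $\Lambda'$. A box of volume $V$ can be cut into $\lfloor V/c\rfloor+1$ such boxes. If it contains the origin, it therefore contains at most $V/c$ non-zero points of $\Lambda'$.

The substitution $x=s^{1/d}y\lambda$ turns the first integral into
\[
\int_{\R^d}H(x)\,\#\{\lambda\in\Lambda'\setminus\{0\}: x\in s^{1/d}\lambda\mathcal K\}\,\frac{\d x}{\Nm(x)} .
\]
The points counted satisfy $|\lambda_j|\le Cs^{-1/d}|x_j|$ for all $j$, so there are at most $C\Nm(x)/s$ of them. This proves the first bound.

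For the second one take $H(x)=\int g(x')g(x'+x)\,\d x'$. Then $I(H)=I(g)^2$ and $\langle P_{\Gamma_y} g\rangle=\det\Gamma_y\sum_{\gamma\in\Gamma_y\setminus\{0\}}H(\gamma)$, where $\det\Gamma_y\le Cs$.
\end{proof}

Write $P_ng=P_{z_n\Lambda}g(z_nv_n)$. The laws of $u_n$ and $u_n^{-1}$ have bounded, compactly supported densities with respect to $\dm y$. Parseval's identity and the lemma, applied to $\Lambda^*$ and to $\Lambda$, thus give
\begin{equation}\label{eq:moments}
\E\big[|S_ng-I(g)|^2\big]\le\frac Cn\norm g_2^2
\qquad\text{and}\qquad
\E[P_ng]\le C\,I(g)^2 ,
\end{equation}
for $g\in L^1\cap L^2(\R^d)$ and for $g\ge0$, respectively. Since $z_n\Lambda$ has a fundamental cell of diameter at most $Cn^{-1/d}$, every realization satisfies
\begin{equation}\label{eq:cube}
\sup_{n\in\N,\,x\in\R^d}S_n\one_{x+[0,1]^d}\le C\qquad\text{and}\qquad\lim_{n\to\infty}S_n\one_{(0,1)^d}=1 .
\end{equation}

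Now we come to the main tool. It bounds how often a rule places many of its nodes where a function of small integral is large.

\begin{prop}\label{prop:incidence}
There are constants $C_*,C\ge1$ with the following property. Let $a,h,t>0$ and $R\ge2$ satisfy $C_*a\le t\le h$. Let $g\colon\R^d\to[0,h]$ be a Lipschitz function with
\[
I(g)\le a\qquad\text{and}\qquad\norm{\nabla g}_1+\norm{\nabla g}_2\le Ra .
\]
Then
\[
\sum_{n\ge C_*h/t}\P[S_ng>t]\le C\,\frac{h\,a^2}{t^3}\,\log R .
\]
\end{prop}

The important feature is the square of $a$. For $h=1$ and $t=1/2$, the variance bound leads only to a bound that is linear in $a$. The idea of the proof is to view a fine lattice as a refinement of a coarse one by a prime ideal. On the coarse lattice a large value needs at least two nodes, which produces the factor $a^2$. The sum over all prime ideals then costs only a logarithm.

\begin{proof}
Let $\iota$ be the index of $\Lambda$ in $\OK$ and put
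\[
\tau=\frac t{3\iota},\qquad s=\frac{\tau}{2h\det\OK}.
\]
Then $2s\le1$, because $\det\OK\ge1$. We take $C_*\ge3\iota$, so that $a\le\tau$.

\emph{Step 1: Passing to an invariant measure.}
Let $\mathcal U$ be the group of totally positive units of $\OK$. Let $Z=\R_+^d/\mathcal U$, with the Haar measure induced by $\dm z$. The norm $\Nm(z)$ and the lattice $z\OK$ depend only on the class of $z$ in $Z$. Hence so does
\[
\phi(z)=\big\langle\one_{\{Q_{z\OK}g>3\tau\}}\big\rangle .
\]
We have $Q_{z\Lambda}g\le\iota\,Q_{z\OK}g$. Given $z_n$, the point $z_nv_n$ is uniformly distributed modulo $z_n\OK$. Therefore $\P[S_ng>t]\le\E[\phi(z_n)]$.

The vector $n^{1/d}z_n$ has a fixed bounded density supported in a compact subset of $\R^d_+$. As $\mathcal U$ is discrete, this set is mapped to $Z$ with bounded multiplicity. It follows that
\[
\E[\phi(z_n)]\le C\int_Z\phi(z)\,\one_{\{c/n\le\Nm(z)\le C/n\}}\,\dm z .
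\]
A given $z$ occurs here for at most $C/\Nm(z)$ values of $n$. Let $x_0$ be the constant from Theorem~\ref{thm:numberfield}. If $C_*$ is large enough, then $n\ge C_*h/t$ implies $C/n\le s/x_0$. Thus
\begin{equation}\label{eq:step1}
\sum_{n\ge C_*h/t}\P[S_ng>t]\le C\int_Z\frac{\phi(z)}{\Nm(z)}\,\one_{\{\Nm(z)\le s/x_0\}}\,\dm z .
\end{equation}

\emph{Step 2: Inserting primes.}
Let $\mathcal P$ contain one totally positive generator $\varpi$ of each non-zero prime ideal of $\OK$ that has such a generator. Put $Z_s=\{y\in Z:s\le\Nm(y)\le2s\}$. By the invariance of $\dm y$,
\[
\sum_{\varpi\in\mathcal P}\log\Nm(\varpi)\int_{Z_s}\phi(y\varpi^{-1})\,\dm y
=\int_Z\phi(z)\sum_{\substack{\varpi\in\mathcal P\\ s\le\Nm(z\varpi)\le2s}}\log\Nm(\varpi)\,\dm z .
\]
By Theorem~\ref{thm:numberfield} the inner sum is at least $cs/\Nm(z)$ if $\Nm(z)\le s/x_0$. So the right-hand side of \eqref{eq:step1} is at most
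\begin{equation}\label{eq:step2}
\frac Cs\int_{Z_s}\sum_{\varpi\in\mathcal P}\phi(y\varpi^{-1})\log\Nm(\varpi)\,\dm y .
\end{equation}

\emph{Step 3: A fixed coarse lattice.}
Fix $y\in\R_+^d$ with $s\le\Nm(y)\le2s$, and put
\[
\Gamma=y\OK,\qquad F=Q_\Gamma g,\qquad G=G_y=(F-\tau)_+ .
\]
Since $h\det\Gamma\le\tau$, inequality \eqref{eq:pairs} yields $G^2\le P_\Gamma g$. Also $G$ is weakly differentiable with $|\nabla G|\le Q_\Gamma|\nabla g|$. Consequently,
\begin{equation}\label{eq:G}
\langle G^2\rangle\le\langle P_\Gamma g\rangle,\qquad
\langle|\nabla G|^2\rangle\le\det\Gamma\,\norm{\nabla g}_2^2+\langle P_\Gamma|\nabla g|\rangle .
\end{equation}
Both quantities are finite for almost every $y$, by Lemma~\ref{lem:averaging}.

For $\varpi\in\mathcal P$ the lattice $\Gamma_\varpi=y\varpi^{-1}\OK$ contains $\Gamma$. The function $Q_{\Gamma_\varpi}g$ is the average of the translates of $F$ by the finite group $\Gamma_\varpi/\Gamma$. Let $G_\varpi$ be the same average of translates of $G$. Then $Q_{\Gamma_\varpi}g\le\tau+G_\varpi$ and $\langle G_\varpi\rangle\le I(g)\le\tau$. So $Q_{\Gamma_\varpi}g>3\tau$ implies $G_\varpi-\langle G_\varpi\rangle>\tau$. The averaging keeps exactly those Fourier coefficients $\hat G(\xi)$ with $\xi\in\Gamma_\varpi^*=y^{-1}\varpi\OK^*$. By Chebyshev's inequality,
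\[
\phi(y\varpi^{-1})\le\frac1{\tau^2}\sum_{\xi\in\Gamma_\varpi^*\setminus\{0\}}|\hat G(\xi)|^2 .
\]

Choose $\Delta\in\N$ with $\Delta\OK^*\subset\OK$. For $\xi\in\Gamma^*\setminus\{0\}$ the vector $\Delta y\xi$ is a non-zero element of $\OK$. It is divisible by $\varpi$ whenever $\xi\in\Gamma_\varpi^*$. By unique factorization of ideals, the product of the norms of all these $\varpi$ is at most $\Nm(\Delta y\xi)\le(\Delta|\xi|)^d$. Hence
\[
\sum_{\varpi\in\mathcal P:\ \xi\in\Gamma^*_\varpi}\log\Nm(\varpi)\le d\log(\Delta|\xi|)\le C\Big(\log R+\frac{|\xi|^2}{R^2}\Big).
\]
Together with Parseval's identity this gives
\begin{equation}\label{eq:step3}
\sum_{\varpi\in\mathcal P}\phi(y\varpi^{-1})\log\Nm(\varpi)\le\frac C{\tau^2}\Big(\langle G_y^2\rangle\log R+R^{-2}\langle|\nabla G_y|^2\rangle\Big).
\end{equation}

\emph{Step 4: Averaging over the coarse lattices.}
By Theorem~\ref{thm:numberfield} there is a compact set $\mathcal K$, independent of $s$, such that $s^{1/d}\mathcal K$ contains a representative of every class in $Z_s$. Lemma~\ref{lem:averaging} and \eqref{eq:G} therefore imply
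\[
\int_{Z_s}\langle G_y^2\rangle\,\dm y\le Ca^2,\qquad\int_{Z_s}\langle|\nabla G_y|^2\rangle\,\dm y\le CR^2a^2 .
\]
By \eqref{eq:step3}, the expression \eqref{eq:step2} is at most $Ca^2s^{-1}\tau^{-2}\log R$, and this is the asserted bound.
\end{proof}

For the proof of the theorem we cut the spectrum of $f$ into blocks on which $\log|\xi|$ is roughly constant. The proposition gives a weak $L^4$ bound for each block, and the blocks are combined through a square function.

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
In this proof constants may depend on $f$. We regard $S_nf$ as a function of $(n,u,v)$ on $\N\times[1/2,3/2]^d\times\R^d/\Lambda$. Let $\mu$ be the product of counting measure and the two uniform distributions. The claim is that $\mu(|S_nf-I(f)|>\eps)<\infty$ for every $\eps>0$. It suffices to show that $S_nf-I(f)$ belongs to
\[
\mathcal L=L^{3/2}(\mu)+L^5(\mu).
\]
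A function $X$ lies in $\mathcal L$ if and only if $\min\{|X|^{3/2},|X|^5\}$ is integrable. In particular, $\mathcal L$ contains $L^2(\mu)$ and the weak spaces $L^{2,\infty}(\mu)$ and $L^{4,\infty}(\mu)$.

\emph{Step 1: The blocks.}
Fix a smooth radial function $0\le\varphi\le1$ with $\varphi(\xi)=1$ for $|\xi|\le1$ and $\varphi(\xi)=0$ for $|\xi|\ge2$. Put $M_k=2^{2^k}$ and define real Schwartz functions $f_k$ by
\[
\hat f_0(\xi)=\varphi(\xi/M_0)\hat f(\xi),\qquad
\hat f_k(\xi)=\big(\varphi(\xi/M_k)-\varphi(\xi/M_{k-1})\big)\hat f(\xi),\quad k\ge1 .
\]
Let $k\ge1$. Since $f$ is supported in the cube and $M_{k-1}\ge2^k$, the decay of the convolution kernels gives
\begin{equation}\label{eq:tail}
|f_k(x)|\le C2^{-k}(1+|x|)^{-d-1}\qquad\text{for }x\notin[-1,2]^d .
\end{equation}
Thus $\norm{f_k}_1\le C(\norm{f_k}_2+2^{-k})$. Put $b_k=\norm{f_k}_1+\norm{f_k}_2+2^{-k}$. As $\hat f_k$ is supported in $M_{k-1}\le|\xi|\le2M_k$, the assumption on $f$ yields
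\begin{equation}\label{eq:b}
\sum_{k\ge1}2^{k/2}b_k^2<\infty .
\end{equation}

Let $D_k=S_nf_k-I(f_k)$. By \eqref{eq:moments}, for each fixed $n$ the series $\sum_{k\ge0}D_k$ converges in mean square to $S_nf-I(f)$. Non-zero points of $(z_n\Lambda)^*$ satisfy $\Nm(\xi)\ge cn$. Hence $D_k=0$ for $n>L_k:=CM_k^d$, and in particular $D_0\in L^2(\mu)$.

For fixed $n$ and $u$, the function $D_k$ is a trigonometric polynomial in the variable $z_nv\in\R^d/z_n\Lambda$. For $k\ge1$ it is left unchanged by the Fourier multiplier
\[
\psi_k(\xi)=\varphi\big(\xi/(2M_k)\big)-\varphi(2\xi/M_{k-1}).
\]
The supports of the $\psi_k$ have bounded overlap, so Theorem~\ref{thm:LP} applies to them. Put $D=(\sum_{k\ge1}D_k^2)^{1/2}$. We use that theorem with $q=3/2$ for the sequence $(D_k\one_{\{D>1\}})_k$ and with $q=5$ for $(D_k\one_{\{D\le1\}})_k$, and then integrate over $n$ and $u$. This shows that $\sum_{k\ge1}D_k\in\mathcal L$ provided that $D\in\mathcal L$.

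To prove that $D\in\mathcal L$, put $n_k=(4C_*)^{16}b_k^{-20}$ and
\[
X_k=S_n\big(|f_k|\one_{\{|f_k|>n^{3/4}\}}\big),\qquad
Y_k=(|D_k|-X_k)_+\one_{\{n_k<n\le L_k\}} .
\]
Then $|D_k|\le|D_k|\one_{\{n\le n_k\}}+X_k+Y_k$. We treat the three resulting square functions in turn.

\emph{Step 2: Small sample sizes.}
Since $b_k\ge2^{-k}$, it follows from \eqref{eq:moments} and \eqref{eq:b} that
\[
\sum_{k\ge1}\int D_k^2\,\one_{\{n\le n_k\}}\,\d\mu\le C\sum_{k\ge1}b_k^2\log(2+n_k)\le C\sum_{k\ge1}k\,b_k^2<\infty .
\]

\emph{Step 3: Large function values.}
The function $f_*=(\sum_{k\ge1}f_k^2)^{1/2}$ belongs to $L^2(\R^d)$. By Minkowski's inequality and \eqref{eq:pairs},
\[
\Big(\sum_{k\ge1}X_k^2\Big)^{1/2}\le S_n\big(f_*\one_{\{f_*>n^{3/4}\}}\big)\le W+\sqrt{P_n\big(f_*\one_{\{f_*>n^{3/4}\}}\big)},
\]
where $W$ is $2^d/n$ times the supremum of $f_*$ over the nodes. By \eqref{eq:moments}, the expectation of the term under the root is at most $C\norm{f_*}_2^4n^{-3/2}$. So the root lies in $L^2(\mu)$. The expected number of nodes in a set is $n$ times its volume. Therefore, for all $t>0$,
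\[
\mu(W>t)\le\sum_{n\ge1}n\vol\{f_*>2^{-d}nt\}\le C\norm{f_*}_2^2\,t^{-2},
\]
which means that $W\in L^{2,\infty}(\mu)$.

\emph{Step 4: The main part.}
We claim that
\begin{equation}\label{eq:weak4}
\mu(Y_k>t)\le C\,2^kb_k^4\,t^{-4}\qquad\text{for all }t>0\text{ and }k\ge1 .
\end{equation}
Write $b=b_k$. By \eqref{eq:cube} and \eqref{eq:tail} there is a constant $C_0\ge1$ such that
\begin{equation}\label{eq:lowest}
S_n\min\{|f_k|,h\}\le C_0(h+b)\qquad\text{for all }h>0 .
\end{equation}
Let $C_1$ be large in terms of $C_0$ and $C_*$. If $t\le C_1b$, then Chebyshev's inequality gives
\[
\mu(Y_k>t)\le C\sum_{n\le L_k}\frac{b^2}{nt^2}\le C\,2^kb^2t^{-2}\le C\,2^kb^4t^{-4}.
\]
Now let $t>C_1b$. For integers $r\ge0$ put
\[
h_r=\frac{2^rt}{4C_0},\qquad t_r=\frac{2^{-r/4}h_0}4,\qquad a_r=\frac{b^2}{h_r},\qquad g_r=\min\{(|f_k|-h_r)_+,h_r\}.
\]
For $C_1$ large we have $h_0\ge b$ and $b+C_0(h_0+b)\le t/2$. So \eqref{eq:lowest} yields
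\[
Y_k\le b+S_n\min\{|f_k|,n^{3/4}\}\le\frac t2+\sum_{r:\,h_r<n^{3/4}}S_ng_r .
\]
Since $\sum_rt_r\le2h_0\le t/2$, we conclude that
\begin{equation}\label{eq:layers}
\mu(Y_k>t)\le\sum_{r\ge0}\ \sum_{\substack{n_k<n\le L_k\\ n^{3/4}>h_r}}\P[S_ng_r>t_r].
\end{equation}

We check the assumptions of Proposition~\ref{prop:incidence} for each $r$ whose inner sum is not empty. From $g_r\le f_k^2/h_r$ we get $I(g_r)\le a_r$. Clearly $t_r\le h_r$, and $a_r/t_r\le4b^2/h_0^2\le1/C_*$ for $C_1$ large. Every $n$ in the inner sum satisfies
\[
\frac{h_r}{t_r}=4\Big(\frac{h_r}{h_0}\Big)^{5/4}\le4\,n^{15/16}b^{-5/4}\le\frac n{C_*},
\]
because $n>n_k$. Finally, $|\nabla g_r|\le|\nabla f_k|$, so Bernstein's inequality gives $\norm{\nabla g_r}_1+\norm{\nabla g_r}_2\le CM_kb$. We may thus take $R=2+CM_kh_r/b$. Here $h_r\le L_k$ and $b\ge2^{-k}$, so that $\log R\le C2^k$.

The proposition now bounds the right-hand side of \eqref{eq:layers} by
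\[
C\,2^k\sum_{r\ge0}\frac{h_ra_r^2}{t_r^3}=64\,C\,2^k\,\frac{b^4}{h_0^4}\sum_{r\ge0}2^{-r/4},
\]
and \eqref{eq:weak4} is proved.

By \eqref{eq:weak4}, the quasi-norm of $Y_k^2$ in $L^{2,\infty}(\mu)$ is at most $C2^{k/2}b_k^2$. This quasi-norm is equivalent to a norm. So \eqref{eq:b} implies $\sum_kY_k^2\in L^{2,\infty}(\mu)$, that is, $(\sum_kY_k^2)^{1/2}\in L^{4,\infty}(\mu)$. Together with Steps 2 and 3 we obtain $D\in\mathcal L$.
\end{proof}

\section{Almost sure divergence via resonance}\label{sec:divergence}

We say that a set $A$ \emph{traps} the $n$-th rule if it contains all nodes of that rule that lie in $(0,1)^d$.

\begin{thm}\label{thm:divergence}
Suppose that the method is restarted or has a common randomization, and let $\eta\in(0,1)$.
\begin{enumerate}[(i)]
\item\label{it:trap} There is an open set $A\subset(0,1)^d$ with $\vol(A)\le\eta$ that almost surely traps infinitely many rules. In particular,
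\[
\limsup_{n\to\infty}S_n\one_A=1\qquad\text{almost surely.}
\]
\item\label{it:weight} Let $w\colon[0,\infty)\to[1,\infty)$ be continuous and non-decreasing with $w(r)=o(\sqrt{\log r})$ as $r\to\infty$. If the method is restarted or $d\ge2$, then $A$ can be chosen such that in addition
\[
\int_{\R^d}|\widehat{\one_A}(\xi)|^2\,w(|\xi|)\,\d\xi<\infty .
\]
\end{enumerate}
\end{thm}

The set $A$ is a union of sets each of which traps some rule with high probability. The next lemma provides them, except for a common randomization with $d=1$.

\begin{lem}\label{lem:resonance}
Let $L\in\N$ be sufficiently large, $M=L^{12d+6}$, $\eps\in(0,1/2]$ and $\emptyset\ne\mathcal N\subset\{1,\dots,L\}$. Suppose that either the method is restarted, or it has a common randomization, $d\ge2$ and all $n\in\mathcal N$ are squarefree. Then there is an open set $A\subset(0,1)^d$ with
\begin{equation}\label{eq:geometry}
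\vol(A)\le C\eps^d,\qquad\vol\big(A\triangle(A+x)\big)\le CM|x|\quad\text{for all }x\in\R^d,
\end{equation}
such that
\[
\P[A\text{ traps no rule with index in }\mathcal N]\le C\Big(\eps^{2d}\sum_{n\in\mathcal N}\frac1n\Big)^{-1}.
\]
\end{lem}

\begin{proof}
Fix a $\Z$-basis $e_1,\dots,e_d$ of $\OK$. Let $|x|_*$ be the largest absolute value of the coordinates of $x$ in this basis, and let $\norm x=\min_{\kappa\in\OK}|x-\kappa|_*$. In these coordinates $\mathbb T=\R^d/\OK$ is the standard torus, and $\{\norm x<r\}$ is a box of measure $(2r)^d$ for $r\le1/2$. For $\theta\in\mathbb T$ put
\[
A_\theta=\{x\in(0,1)^d:\norm{Mx-\theta}<\eps\}.
\]
This is a union of at most $CM^d$ open convex sets of diameter at most $C\eps/M$, so it satisfies \eqref{eq:geometry}. For the moment let $\theta$ be uniformly distributed and independent of the method.

\emph{Step 1: A sufficient condition for trapping.}
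Put $\rho_n=c_0\eps n^{-1/d}$, where the constant $c_0\in(0,1]$ is so small that $|\delta|_*<\rho_n$ and $x\in[0,1]^d$ always imply $|\delta z_n^{-1}x|_*<\eps/2$. Let $\kappa_n\in\OK$ minimize $|Mz_n-\kappa_n|_*$, and consider the events
\[
F_n=\{\norm{Mz_n}<\rho_n\},\qquad E_n=F_n\cap\{\norm{\kappa_nv_n-\theta}<\eps/2\}.
\]
A node $x=z_n(\lambda+v_n)$ satisfies
\[
Mx=\kappa_n\lambda+\kappa_nv_n+(Mz_n-\kappa_n)z_n^{-1}x,
\]
and $\kappa_n\lambda\in\OK$ because $\OK$ is a ring. Hence $A_\theta$ traps the $n$-th rule on $E_n$.

\emph{Step 2: The dilation.}
We show that, for distinct $n,n'\in\mathcal N$,
\begin{equation}\label{eq:F}
\begin{aligned}
\P[F_n]&=(2\rho_n)^d+O(L^{-4}),\\
\P[F_n\cap F_{n'}]&=(2\rho_n)^d(2\rho_{n'})^d+O(L^{-4}).
\end{aligned}
\end{equation}
The coordinates of $u_n^{-1}$ are independent and have densities of bounded variation. Thus
\begin{equation}\label{eq:decay}
\big|\E\big[e^{2\pi i\langle\omega,u_n^{-1}\rangle}\big]\big|\le C/|\omega|\qquad\text{for }\omega\ne0 .
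\end{equation}
The characters of $\mathbb T$ are indexed by $\alpha\in\OK^*$, with integer coordinates $\langle\alpha,e_l\rangle$. We apply Theorem~\ref{thm:ETK} with $H=L^4$. By \eqref{eq:decay}, every non-trivial Fourier coefficient of the law of $Mz_n$ on $\mathbb T$ is at most $CL/M$. This gives the first formula in \eqref{eq:F}. For the restarted method the second formula follows by independence.

For a common randomization, the Fourier coefficient of the law of $(Mz_n,Mz_{n'})$ at $(\alpha,\alpha')\ne0$ is at most $C/(M|\omega|)$, where $\omega=n^{-1/d}\alpha+(n')^{-1/d}\alpha'$. Suppose that all coordinates of $\alpha$ and $\alpha'$ are at most $H$ in absolute value. Choose $l$ such that the integers $j=\langle\alpha,e_l\rangle$ and $j'=\langle\alpha',e_l\rangle$ are not both zero. Then
\[
\langle\omega,e_l\rangle=(nn')^{-1/d}(r-r'),\qquad r=j\,(n')^{1/d},\quad r'=-j'n^{1/d}.
\]
Since $n$ and $n'$ are distinct and squarefree and $d\ge2$, their ratio is not the $d$-th power of a rational number. So $r^d-(r')^d$ is a non-zero integer, and $|r-r'|\ge d^{-1}(HL^{1/d})^{1-d}$. It follows that $|\omega|\ge cH^{-d}L^{-2}$. The error in Theorem~\ref{thm:ETK} is therefore at most $C(H^{-1}+H^{3d}L^2/M)\le CL^{-4}$, which proves \eqref{eq:F}.

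\emph{Step 3: The shift.}
For $\kappa\in\OK\setminus\{0\}$ the map $v\mapsto\kappa v$ is a surjective homomorphism from $\R^d/\Lambda$ onto $\mathbb T$. So $\kappa v_n$ is uniformly distributed in $\mathbb T$. As $L$ is large, we have $\kappa_n\ne0$. For a common randomization also $\kappa_n\ne\kappa_{n'}$, because $|Mz_n-Mz_{n'}|\ge cML^{-2}$.

In both cases, given the dilations, the difference $\kappa_nv_n-\kappa_{n'}v_{n'}$ is uniformly distributed in $\mathbb T$. Hence $(\kappa_nv_n-\theta,\kappa_{n'}v_{n'}-\theta)$ is uniformly distributed in $\mathbb T^2$. With $p_n=(2c_0)^d\eps^{2d}/n$ we obtain
\[
\P[E_n]=p_n+O(L^{-4}),\qquad\P[E_n\cap E_{n'}]=p_np_{n'}+O(L^{-4}).
\]
Put $\sigma=\sum_{n\in\mathcal N}p_n\le L$. Then $\E[(\sum_{n\in\mathcal N}\one_{E_n}-\sigma)^2]\le\sigma+C$. So the probability that no $E_n$ occurs is at most $\min\{1,(\sigma+C)/\sigma^2\}\le C/\sigma$. By Fubini's theorem this bound holds for some fixed $\theta$, and we take $A=A_\theta$.
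\end{proof}

For a common randomization with $d=1$ the events $F_n$ are far from independent, since each of them forces $M/u$ to be close to an integer. A Besicovitch set removes this requirement.

\begin{lem}\label{lem:kakeya}
Let $d=1$ and suppose that the method has a common randomization. For all $\eta>0$ and $n_0\in\N$ there is an open set $A\subset(0,1)$ with $\vol(A)\le\eta$ that, with probability at least $1-\eta$, traps a rule with index $n\ge n_0$.
\end{lem}

\begin{proof}
We may assume $\Lambda=\Z$, so that the nodes are $(\lambda+v)/(nu)$ with $\lambda\in\Z$. Cover the compact set of Theorem~\ref{thm:Besicovitch} by finitely many open axis-parallel rectangles of total area less than $\eta$, and call their union $B$. By compactness there is a $\delta>0$ with the following property: for every $s\in[-1,1]$ there is a number $b(s)$ such that $(x,b+sx)\in B$ whenever $x\in[0,1]$ and $|b-b(s)|<\delta$. Put
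\[
A=\{x\in(0,1):(x,Mx-j)\in B\text{ for some }j\in\Z\}.
\]
This set is open. A rectangle $J\times J'$ contributes at most $|J'|(|J|+2/M)$ to its measure, so $\vol(A)\le\eta$ for large $M$.

Let $m$ be an integer nearest to $M/u$ and put $s=M-mu\in[-1,1]$. If $\kappa$ is a positive divisor of $m$ and $n=m/\kappa$, then every node $x=(\lambda+v)/(nu)$ satisfies
\[
Mx=\kappa\lambda+\kappa v+sx .
\]
Thus $A$ traps the $n$-th rule if $\kappa v$ has distance less than $\delta$ from $b(s)$ modulo one.

For any set $\mathcal D$ of $k$ distinct positive integers and any integer $j\ne0$ we have $\E[|k^{-1}\sum_{\kappa\in\mathcal D}e^{2\pi ij\kappa v}|^2]=1/k$. By Theorem~\ref{thm:ETK}, the expected discrepancy of the points $\kappa v$, $\kappa\in\mathcal D$, is at most $Ck^{-1/4}$. We fix $k$ so large that, for every such $\mathcal D$, these points meet all intervals of length $\delta$ modulo one with probability at least $1-\eta/2$.

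As $M\to\infty$, the integer $m$ becomes equidistributed modulo any fixed number. The sum of the reciprocals of the primes diverges. Hence there is a $T$ such that, for all large $M$, with probability at least $1-\eta/2$ the integer $m$ has at least $k$ prime divisors below $T$. Since $v$ is independent of $m$, with probability at least $1-\eta$ one of these divisors leads to a trapped rule. Its index is at least $m/T$, which exceeds $n_0$ for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
First suppose that the method is restarted or $d\ge2$. For $j\in\N$ apply Lemma~\ref{lem:resonance} with a large number $L_j\ge2^j$, with $\eps_j^d=j/\sqrt{\log L_j}$, and with the set $\mathcal N_j$ of squarefree integers in $[\sqrt{L_j},L_j]$. Let $A_j$ and $M_j$ be the resulting set and parameter. Then $\vol(A_j)\le Cj/\sqrt{\log L_j}$ and $\log M_j\le C\log L_j$. By the assumption on $w$ we can choose $L_j$ so large that
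\begin{equation}\label{eq:choice}
\vol(A_j)\,w(M_j^2)\le\eta\,2^{-j}.
\end{equation}
The squarefree integers have positive density, so $\sum_{n\in\mathcal N_j}1/n\ge c\log L_j$. Hence $A_j$ traps a rule with index in $\mathcal N_j$, except with probability $C/j^2$. By the Borel-Cantelli lemma the open set $A=\bigcup_jA_j$ almost surely traps infinitely many rules, and $\vol(A)\le\eta$. In view of \eqref{eq:cube} this proves \eqref{it:trap}.

For $|\xi|\ge R$, the mean of $|e^{2\pi i\langle\xi,x\rangle}-1|^2$ over the ball $|x|\le1/R$ is bounded away from zero. By Plancherel's identity, every $f\in L^2(\R^d)$ therefore satisfies
\begin{equation}\label{eq:modulus}
\int_{|\xi|\ge R}|\hat f(\xi)|^2\,\d\xi\le C\sup_{|x|\le1/R}\norm{f(\cdot+x)-f}_2^2 .
\end{equation}
For $f=\one_A$ the right-hand side is at most $C\sum_j\min\{\vol(A_j),M_j/R\}$, by \eqref{eq:geometry}. Integrating with respect to $\d w(R)$ we get
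\[
\int_{\R^d}|\widehat{\one_A}(\xi)|^2w(|\xi|)\,\d\xi\le w(0)+C\sum_{j\ge1}\Big(\vol(A_j)\,w(M_j^2)+M_j\int_{M_j^2}^\infty\frac{\d w(R)}R\Big).
\]
The first terms in the sum are summable by \eqref{eq:choice}. Since $w(R)=O(R^{1/4})$, the second terms are $O(M_j^{-1/2})$ and thus summable as well. This proves \eqref{it:weight}.

For a common randomization with $d=1$, let $A_j$ be the set from Lemma~\ref{lem:kakeya} with parameters $\eta2^{-j}$ and $n_0=j$. Then $A=\bigcup_jA_j$ satisfies \eqref{it:trap}, again by the Borel-Cantelli lemma.
\end{proof}

The same construction decides which sequences of sample sizes restore the SLLN on $L^2$.

\begin{cor}\label{cor:subsequence}
Let the method be restarted and let $\mathcal N\subset\N$ be infinite. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The series $\sum_{n\in\mathcal N}1/n$ converges.
\item For every $f\in L^2[0,1]^d$ we have $S_nf\to I(f)$ almost surely along $\mathcal N$.
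\item For every open $A\subset(0,1)^d$ we have $S_n\one_A\to\vol(A)$ almost surely along $\mathcal N$.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:moments} and the Borel-Cantelli lemma, (i) implies (ii). Clearly (ii) implies (iii). Suppose that (i) fails. Choose numbers $\eps_j\in(0,1/2]$ with $\sum_j\eps_j^d$ small, and finite sets $\mathcal N_j\subset\mathcal N\cap[j,\infty)$ with $\eps_j^{2d}\sum_{n\in\mathcal N_j}1/n\ge j^2$. The union of the corresponding sets from Lemma~\ref{lem:resonance} has volume less than one. Almost surely it traps infinitely many rules with index in $\mathcal N$, so (iii) fails.
\end{proof}

\begin{example}
For $\beta>0$ consider the class of all $f\in L^2[0,1]^d$ with
\[
\norm{f(\cdot+x)-f}_2=O\big(\log^{-\beta}(1/|x|)\big)\qquad\text{as }x\to0 .
\]
If $\beta>1/4$, then \eqref{eq:modulus} shows that Theorem~\ref{thm:convergence} applies, and the SLLN holds on the whole class. If $\beta<1/4$, take $w(r)=\log^{2\beta}(e+r)$. Splitting Plancherel's identity at $|\xi|=|x|^{-1/2}$ shows that every $f$ satisfying \eqref{eq:weight} belongs to the class. So, in the cases covered by Theorem~\ref{thm:divergence}\,\eqref{it:weight}, the class contains an indicator function for which the SLLN fails.
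\end{example}

\begin{rem}
By \cite[Section~3]{HR23}, the median of three independent copies of $S_nf$ satisfies the SLLN for every $f\in L^2[0,1]^d$. Theorem~\ref{thm:divergence} shows that three is the smallest odd number with this property.
\end{rem}

\begin{rem}
Two questions are not settled here. For a common randomization with $d=1$ we know that the weight $\sqrt{\log}$ is sufficient and that a bounded weight is not, but we have not determined the threshold. Also, our proofs use the ring $\OK$, so they do not cover admissible lattices that do not come from a number field.
\end{rem}

\appendix
\section{Auxiliary results}

We collect the classical theorems used above. The first consists of Dirichlet's unit theorem and a consequence of the prime ideal theorem for narrow ideal classes, see \cite[Chapters~3 and~7]{N04}. For $d=1$ the second part reduces to Chebyshev's estimate for the primes.

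\begin{thm}\label{thm:numberfield}
Let $K$ be a totally real number field of degree $d$.
\begin{enumerate}[(i)]
\item The totally positive units of $\OK$ form a discrete subgroup of $\{y\in\R_+^d:\Nm(y)=1\}$ with compact quotient.
\item There are $c,x_0>0$ such that $\sum\log\Nm(\mathfrak p)\ge cx$ for all $x\ge x_0$. The sum runs over the prime ideals $\mathfrak p$ that have a totally positive generator and whose norm $\Nm(\mathfrak p)$ lies in $[x,2x]$.
\end{enumerate}
\end{thm}

For a bounded function $\psi$ on $\R^d$, let $T_\psi$ be the operator that multiplies the Fourier coefficient of a periodic function at $\xi$ by $\psi(\xi)$.

\begin{thm}[Littlewood-Paley]\label{thm:LP}
Let $\psi_k\in C_c^\infty(\R^d)$, $k\in\N$, satisfy $\sum_k|\partial^\alpha\psi_k(\xi)|\le C_\alpha|\xi|^{-|\alpha|}$ for all multi-indices $\alpha$, and let $1<q<\infty$. There is a constant $C_q$ such that, for every lattice $\Gamma$ and all $H_k\in L^q(\R^d/\Gamma)$,
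\[
\Big\Vert\sum_kT_{\psi_k}H_k\Big\Vert_q\le C_q\Big\Vert\Big(\sum_k|H_k|^2\Big)^{1/2}\Big\Vert_q .
\]
The series converges in $L^q$ if the right-hand side is finite.
\end{thm}

The constant is independent of $\Gamma$ for the following reason. By Mikhlin's theorem, the finite sums $\sum_k\pm\psi_k$ are uniformly bounded multipliers on $L^{q/(q-1)}(\R^d)$. By de Leeuw's transference theorem they obey the same bound on each torus $\R^d/\Gamma$. Khintchine's inequality and duality then give the statement. See \cite[Sections~4.3 and~6.2]{G14}.

The next inequality is stated for finite point sets in \cite[Theorem~1.21]{DT97}. It extends to all probability measures by applying it to a growing iid sample.

\begin{thm}[Erd\H{o}s-Tur\'an-Koksma]\label{thm:ETK}
For every probability measure $\nu$ on $\R^m/\Z^m$, every axis-parallel box $B$ in this torus and every $H\in\N$,
\[
|\nu(B)-\vol(B)|\le C_m\Big(\frac1H+\sum_{j\in\Z^m,\ 0<|j|_\infty\le H}|\hat\nu(j)|\Big).
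\]
\end{thm}

Finally, Besicovitch \cite{B28} constructed a compact planar null set that contains a unit segment in every direction. Dilating it by the factor three and taking the union of finitely many horizontal translates gives the following form.

\begin{thm}[Besicovitch]\label{thm:Besicovitch}
There is a compact set of area zero in $\R^2$ that contains, for every $s\in[-1,1]$, a segment of the form $\{(x,b+sx):0\le x\le1\}$.
\end{thm}

\end{document}
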